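# An Exact Algorithm for Minimum Sum of Diameters Clustering in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimum Sum of Diameters (MSD) problem asks for a partition of $n$ points into at most $k$ clusters of least total diameter. For the Euclidean plane, earlier work gives an exact algorithm with running time $n^{O(k)}$ and polynomial time approximation schemes. We give a deterministic exact algorithm for the plane with running time
$$n^{O(\log(2+\min\{k,\ \log\log 4\Delta\}))},$$
where $\Delta$ is the ratio of the largest to the smallest distance. In particular, the problem is solvable in quasi-polynomial time $n^{O(\log k)}$ whatever the distances are. It is solvable in time $n^{O(\log\log n)}$ when $\Delta\le 2^{\mathrm{poly}(n)}$. As a consequence, the exponent $O(1/\epsilon)$ in the approximation scheme of Behsaz and Salavatipour can be replaced by $O(\log\log(1/\epsilon))$.

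## 1 Introduction

A clustering objective that charges only for the largest cluster tends to break natural groups apart. One remedy is to charge for every cluster. In the Minimum Sum of Diameters (MSD) problem, the input is a set $V$ of $n$ points in a metric space and an integer $k\le n$. We seek a partition of $V$ into at most $k$ sets that minimizes the sum of their diameters. The Minimum Sum of Radii (MSR) problem is defined in the same way with radii. This paper concerns exact algorithms for MSD in the Euclidean plane, with $k$ part of the input.

### 1.1 Related Work

In general metrics, Doddi *et al.* [9] showed that approximating MSD within a factor below 2 is NP-hard. The recent polynomial time approximation scheme (PTAS) for MSR of Grandoni, Gupta and Yadav [13] gives a ratio of $2+\epsilon$ for MSD. Behsaz and Salavatipour [6, Theorem 4] solved MSD exactly in time $n^{O(k^2)}$. This was reduced to $n^{O(k)}$ in [4] and to $n^{k+O(1)}$ in [12].

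In the plane, Capoyleas, Rote and Woeginger [7] gave an exact $n^{O(k)}$ algorithm, and Doddi *et al.* asked for the complexity when $k$ varies. Behsaz and Salavatipour [6, Theorem 3] found a $(1+\epsilon)$-approximation in time $n^{O(1/\epsilon)}$, and suspected that the exact problem is NP-hard. Banerjee *et al.* [3] later obtained a $(1+\epsilon)$-approximation in time $O(kn)+k^{O(1)}2^{(1/\epsilon)^{O(1)}}$ for metrics of constant doubling dimension. We know of no published exact algorithm for the plane with exponent $o(k)$.

Two related planar problems have polynomial time algorithms: minimizing the sum of radii [11] and minimizing the sum of perimeters [1]. A disc has a short description, and a perimeter can be accumulated edge by edge. A set of given diameter may have many corners, and its constraints couple opposite parts of its boundary.

### 1.2 Our Results

Let $\Delta$ be the ratio of the largest to the smallest distance in $V$, and put
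$$\lambda=2+\min\{k,\log\log 4\Delta\}.$$
We use the real RAM, in which sums of distances can be compared exactly.

**Theorem 1** *MSD in the Euclidean plane can be solved exactly by a deterministic algorithm in time $n^{O(\log\lambda)}$. The same holds when a cluster $S$ costs $g(\operatorname{diam}S)$, for any nondecreasing subadditive $g:[0,\infty)\to[0,\infty)$ whose values on the input distances, including zero, are given.*

The exponent is thus both $O(\log k)$ and $O(\log\log\log\Delta)$. Together with [3], this improves the running time in [6, Theorem 3].

**Theorem 2** *For $0<\epsilon\le1/4$, a $(1+\epsilon)$-approximate solution of MSD in the plane can be found in time $n^{O(\log\log(1/\epsilon))}$.*

There is also a version that does not compare sums of square roots.

**Corollary 1** *If the coordinates are $L$-bit integers, a solution of cost at most $\mathrm{OPT}+2^{-b}$ can be found with $n^{O(\log(2+\min\{k,\log L\}))}(L+b)^{O(1)}$ bit operations.*

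The idea is to enclose each optimal cluster in a body of constant width and build it from pairs of opposite caps. To optimize a pair of caps separately, we need a region with a short description that contains them and splits no neighbouring cluster. Constant width helps because an arc is close to a circle whenever the opposite arc is short. This lets us move, with constant additional description, to any of three subintervals of directions. Repeatedly choosing a subinterval with few neighbouring clusters leads, after $O(\log\lambda)$ moves, to a place where the body can be cut. The algorithm keeps the best pair of caps found for each region and recombines these pairs.

Several ingredients come from earlier work. Lemma 1 extends the merging arguments of [6]. Lemma 2 adapts the rectangle dynamic program of [11], also used in [6]. Projection arguments like that of Lemma 4 appear for radii in [2, 10]. The half-lens observation in Section 3.4 is from [8].

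Section 2 contains preliminaries and Section 3 proves the structural result. Section 4 gives the algorithm, Section 5 proves Theorem 2 and Corollary 1, and Section 6 lists open questions.

## 2 Preliminaries

Order the subsets of $V$ by diameter, breaking ties lexicographically. We compare two families of subsets first by total cost and then by cardinality, preferring the smaller value. If both agree, the *better* family is the one containing the first member of their symmetric difference. This is a total order.

Let $\mathcal O$ be the best partition of $V$ into at most $k$ nonempty sets. In Sections 2–4, a *cluster* is a member of $\mathcal O$. We write $d_S$ for the diameter of $S$ and $\bar S$ for its convex hull.

**Lemma 1** *The union of two or more clusters has diameter greater than the sum of their diameters. If the hulls of some clusters all meet a set of diameter $L$, then all but the two largest of them have total diameter at most $L$.*

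**Proof.** If the first claim failed, merging would reduce the number of clusters. It would not raise the cost, since $g$ is nondecreasing and subadditive. In the second claim, the union has diameter at most $L$ plus the two largest diameters, so the first claim applies. ■

**Definition 1** Let $\Gamma=\{3/2+j/(8n):j=0,\dots,4n\}$. A *basic region* is an open or closed half-plane, a closed disc, or a set
$$\{p: s(p)>0,\ y(p)\le s(p)^\gamma\},$$
where $s,y$ are affine functions and $\gamma\in\Gamma$. A *simple set* is the intersection of $V$ with at most ten basic regions. Let $\mathcal E_m$ be the family of symmetric differences of at most $m$ simple sets.

For each type of region and each $\gamma$, its intersection with $V$ is determined by the signs of $O(n)$ polynomials of degree $O(n)$ in at most six parameters. Indeed, for $s>0$, the inequality $y\le s^\gamma$ means $y\le0$ or $y^{8n}\le s^{8n\gamma}$. In a fixed number of variables, all realizable sign conditions can be listed in time polynomial in the number and degrees of the polynomials [5]. For integer coefficients, the bit complexity is also polynomial. Hence $\mathcal E_m$ can be listed in time $n^{O(m)}$.

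**Lemma 2** *There is a procedure $\mathrm{Assemble}(X,\kappa,\mathcal C)$, running in time polynomial in $n$ and $|\mathcal C|$, that either fails or partitions $X\subseteq V$ into $\kappa$ nonempty members of a given family $\mathcal C$. If $X$ is a union of $\kappa$ clusters, all in $\mathcal C$, it returns these clusters.*

**Proof.** The states are the sets obtained by intersecting $X$ with an axis-parallel rectangle and deleting at most 24 members of $\mathcal C$. The empty state has the empty partition. Process the other states by increasing size. For each state and each number of parts, store the best partition formed from stored partitions of two proper subsets, possibly empty, and at most six members of $\mathcal C$. Return the entry for $X$ and $\kappa$.

Suppose that $X$ is a union of clusters in $\mathcal C$. Consider a rectangle whose longer side has length $L$, and cut it perpendicularly to that side at a random place in the middle third. By Lemma 1, the cut meets at most $2+3\sqrt2<7$ hulls on average. Some cut therefore meets at most six.

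Start with a rectangle containing $V$ in its interior, and make such cuts until each rectangle contains at most one point. Each side of each resulting rectangle $R$ meets at most six hulls. Thus the union $X_R$ of the clusters in $X$ that lie in the interior of $R$ is a state.

At a leaf, $X_R$ is empty or a singleton cluster. Otherwise it consists of the two corresponding sets for the children and at most six clusters. The clusters in $X_R$ form its best partition into that many parts, or else we could improve $\mathcal O$. By induction, the table stores them. ■

## 3 Structure of an Optimal Cluster

This section proves the following proposition. All implied constants are absolute.

**Proposition 1** *There is $m=O(\log\lambda)$ such that every cluster $C$ of diameter $D>0$ has a finite binary tree labelled by subsets of $C$ as follows. The root has label $C$ and the leaves have label $\emptyset$. Each inner label is the symmetric difference of its children's labels and a member of $\mathcal E_2$. Each non-root label $P$ is the intersection of $C$ with a union of two open half-planes, and there are $Y,Z\in\mathcal E_m$ such that:*

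1. *$Y$ is the union of $P$ and some clusters of diameter less than $D$;*
2. *$P\subseteq Z$, and every point of $Z$ is within distance $D$ of every point of $C\setminus P$.*

### 3.1 A Body of Constant Width

We use standard facts about planar bodies of constant width [14]. Enclose $C$ in a body of constant width $D$, and let $K$ be its Minkowski sum with a very small disc centred at the origin. Rescale so that $K$ has width 1. Then $C$ lies in the interior of $K$.

If the disc is small enough, then $D>1/2$ and no distance in $V$ lies in $(D,1]$. Moreover, Lemma 1 gives
$$\operatorname{diam}\Big(C\cup\bigcup_{S\in\mathcal S}S\Big)>1+\sum_{S\in\mathcal S}d_S\tag{1}$$
for every nonempty family $\mathcal S$ of other clusters. In particular, their hulls miss $K$, so $V\cap K=C$.

Let $e(\theta)=(\cos\theta,\sin\theta)$, and let $x(\theta)$ be the boundary point of $K$ with outer normal $e(\theta)$. The map $x$ is Lipschitz and satisfies $x(\theta)-x(\theta+\pi)=e(\theta)$. Almost everywhere,
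$$x'(\theta)=\rho(\theta)e'(\theta),\qquad \rho(\theta)+\rho(\theta+\pi)=1.$$
Because we added a disc, $\rho\ge\eta$ for some $\eta>0$.

For an interval $J$ of angles, define
$$a(J)=\int_J\rho,\qquad b(J)=a(J+\pi)=|J|-a(J),\qquad w(J)=\min\{a(J),b(J)\}.$$
Thus $a(J)$ and $b(J)$ are the lengths of two opposite boundary arcs. Both are at least 1 when $|J|=\pi$. The function $w$ is superadditive over subdivisions of $J$.

Every point outside $K$ can be written as $z(\theta,h)=x(\theta)+he(\theta)$, with a unique *angle* $\theta$ modulo $2\pi$ and a unique *height* $h>0$. The height is the distance to $K$, so it is a convex function of the point. Let $h_S$ be the distance from $\bar S$ to $K$, and put
$$U(J,t)=\{z(\theta,h):\theta\in J,\ 0<h\le t\}.$$

For $|J|<2\pi$, the *cap region* of $J$ is the part of $K$ strictly on the arc's side of the chord joining the arc's ends. Let $\operatorname{cap}(J)$ be the set of points of $C$ in it. This set is empty if $|J|=0$.

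For $0<|J|<\pi$, let $\Omega(J)$ be the union of the cap region and $U(J,\infty)$. The normal lines at the ends of the arc cross inside $K$. The region $\Omega(J)$ is the part of their wedge beyond the chord, so it is an intersection of three half-planes.

**Definition 2** Let $J$ be the interval between $\theta$ and $\phi$, with $|J|<2\pi$. We write $\theta\sim_m\phi$ if some member of $\mathcal E_m$ is the union of $\operatorname{cap}(J)$ and some clusters of diameter less than $D$.

If $J$ is split into $J_1$ and $J_2$, then $\operatorname{cap}(J)$ is the disjoint union of $\operatorname{cap}(J_1)$, $\operatorname{cap}(J_2)$ and a simple set. This simple set is cut out by a triangle with one side removed. Taking symmetric differences gives
$$\theta\sim_m\phi\ \text{ and }\ \phi\sim_{m'}\chi\quad\Longrightarrow\quad\theta\sim_{m+m'+1}\chi\tag{2}$$
for any three angles, in any order, within an interval of length less than $2\pi$.

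**Definition 3** An angle $\theta$ is *$t$-clear* if the segment $U(\{\theta\},t)$ meets no hull of a cluster of diameter at most $t$.

A $t$-clear angle is also $t'$-clear for every $t'<t$.

**Lemma 3** *Among the clusters $S\ne C$ with $h_S\le t$, all but the two largest have total diameter at most $2t$. Every interval $J$ with $|J|<2\pi$ and $a(J)>4t$ contains a $t$-clear angle.*

**Proof.** The union of these clusters with $C$ has diameter at most $1+2t$ plus their two largest diameters. Now (1) gives the first claim.

The angles of the points of $\bar S$ form an interval modulo $2\pi$, which we call the *shadow* of $S$. The nearest-point map onto $K$ is 1-Lipschitz, so it maps each segment in $\bar S$ to a path of length at most $d_S$. Hence the shadow has arc length at most $d_S$. By the first claim, the shadows of the clusters with $h_S,d_S\le t$ have total arc length at most $4t$. ■

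**Lemma 4** *Let $a(J)\le1/2$ and $t\le1/10$. Let $\mathcal S$ be a nonempty family of clusters whose hulls meet $U(J,t)$, and let $T\in\mathcal S$ contain a highest point of their union. Then the members of $\mathcal S\setminus\{T\}$ have total diameter less than $t$. Moreover, some half-plane contains $K$, excludes $T$, and splits no member of $\mathcal S$.*

**Proof.** Let $z(\psi,h)\in T$ be the highest point, and put $d=\sum_{S\in\mathcal S}d_S$. Since $U(J,t)$ has diameter at most 1, any two points of $\bigcup\mathcal S$ are within distance $1+d$. Every point of $C$ is within distance $1+h$ of each of them. Thus (1) forces $h>d$. The first claim follows from $h\le t+d_T$.

The function $p\mapsto\langle p-x(\psi),e(\psi)\rangle$ is nonpositive on $K$ and takes the value $h$ on $T$. It maps the hulls to intervals of total length at most $d<h$. Some level in $(0,h)$ misses all these intervals and defines the required half-plane. ■

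### 3.2 Connecting Two Clear Angles

**Lemma 5** *Let $t\le1/10$, and let $\theta<\phi<\theta+2\pi$ be $t$-clear. If $J=[\theta,\phi]$ is covered by seven intervals, each with $w\le40t$, then $\theta\sim_{O(1)}\phi$.*

**Proof.** The perimeter of $K$ is $\pi$. By Lemma 3, we can split $J$ at $O(1)$ $t$-clear angles into intervals of arc length at most $1/2$. By (2), we may therefore assume $a(J)\le1/2$, and hence $|J|<\pi$. Write $U=U(J,t)$.

We first construct two approximations of the height whose level curves consist of circular arcs. Divide $J$ into $N=O(1)$ intervals $J_i=[\psi_{i-1},\psi_i]$ of length at most $\alpha=1/5000$, each inside one of the seven covering intervals. Then $\sum_iw(J_i)\le280t$.

Put $u_i=x(\psi_i+\pi)$. For $\psi\in J_i$ and $h\ge0$,
$$z(\psi,h)-u_i=(1+h)e(\psi)+\int_\psi^{\psi_i}(1-\rho(v))e'(v)\,dv.$$
The component of this vector along $e(\psi)$ is at least $1/2$. Its component along $e'(\psi)$ lies in $[0,b(J_i)]$. Its length $r(\psi,h)$ therefore increases with $h$ and satisfies
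$$0\le\frac{\partial r}{\partial\psi}\le2(\rho(\psi)+h)\,b(J_i),\qquad r(\psi_i,h)=1+h.$$
For $h\le t$, using $a(J_i)b(J_i)\le\alpha w(J_i)$, we obtain
$$0\le1+h-r(\psi,h)\le2\alpha\big(w(J_i)+t|J_i|\big).$$

Given a point of $U$ with angle in $J_i$, move it to $z(\psi_i,\max\{0,r-1\})$. Repeat this operation for $J_{i+1},\dots,J_N$, and let $f_+$ be the final height. The definition is consistent at the angles $\psi_i$. The total loss of height is at most $2\alpha(280+\pi)t<t/8$. Define $f_-$ symmetrically, by moving towards $\psi_0$.

Over each $J_i$, each of $f_+,f_-$ is a nondecreasing 1-Lipschitz function of the distance to one point of $K$. They have the following properties.

- **(a)** $h-t/8\le f_\pm\le h$, and $f_\pm$ is 1-Lipschitz along segments in $U$.
- **(b)** Both functions are nondecreasing in the height. In the angle, $f_+$ is nondecreasing and $f_-$ is nonincreasing.
- **(c)** For $0<c<7t/8$, the set $\{p\in U(J_i,t):f_\pm(p)\le c\}$ is the intersection of $U(J_i,\infty)$ with a disc containing $K$.

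For (c), note that the set has no point of height $t$, by (a). The disc is centred in $K$ and has radius at least 1.

Apply Lemma 4 to all clusters whose hulls meet $U$. Let $H_1$ be the resulting half-plane, and let $\mathcal S_0$ consist of these clusters other than $T$. If no hull meets $U$, omit $H_1$ and let $\mathcal S_0=\emptyset$. In either case $\sum_{S\in\mathcal S_0}d_S<t$.

For $S\in\mathcal S_0$, the set $S'=\bar S\cap\{h\le t\}$ is convex and meets $U$. It avoids $K$ and the two clear segments, so it lies in $U$. Thus $f_\pm(S')$ is an interval of length at most $d_S$. Also, if $S'$ has no point of height $t$, then $S'=\bar S$.

*Case 1: for one of the two functions $f$, some $c\in(0,7t/8)$ lies in no interval $f(S')$.* Let $R=\{p\in U:f(p)\le c\}$. Each member of $\mathcal S_0$ lies inside or outside $R$. Hence $X=V\cap R\cap H_1$ is a union of members of $\mathcal S_0$.

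*Case 2: for both functions, the intervals cover $(0,7t/8)$.* Let $E_S^\pm$ be the set of values in $(0,7t/8)$ covered by $f_\pm(S')$ and by no other interval of the same function. Counting multiplicities gives
$$\sum_S|E_S^\pm|\ge2\cdot\frac{7t}8-\sum_Sd_S>\frac{3t}4.$$
Some $S$ therefore has $|E_S^+|+|E_S^-|>3d_S/2$. Each term is at most $d_S$, so both exceed $d_S/2$.

Let $p_\pm$ maximize $f_\pm$ on $S'$, and let $q$ be the midpoint of $p_+$ and $p_-$. Then $f_\pm(q)\ge f_\pm(p_\pm)-d_S/2$. We can thus choose $c_\pm\in E_S^\pm$ with $c_\pm<f_\pm(q)$. Let
$$R=\{p\in U:f_+(p)\le c_+,\ f_-(p)\le c_-\}.$$
Every member of $\mathcal S_0\setminus\{S\}$ lies inside or outside $R$.

By (b), a point $p\in U$ at least as high as $q$ satisfies $f_+(p)\ge f_+(q)$ or $f_-(p)\ge f_-(q)$. So every point of $R$ is lower than $q$. Apply Lemma 4 to $S$ together with the members of $\mathcal S_0$ inside $R$. By convexity of the height, their highest point belongs to $S$. The resulting half-plane $H_2$ excludes $S$ and splits none of the others. Hence $X=V\cap R\cap H_1\cap H_2$ is a union of members of $\mathcal S_0$.

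In both cases, (c) shows that $\operatorname{cap}(J_i)\cup(X\cap U(J_i,t))$ is simple. It is cut out by $\Omega(J_i)$, at most two discs and at most two more half-planes. For $i\ge2$, make the side of $\Omega(J_i)$ at $\psi_{i-1}$ open, so that these sets are disjoint. Adding $N-1$ triangles gives $\operatorname{cap}(J)\cup X$. All clusters in $X$ have diameter less than $t<D$. ■

### 3.3 Reaching a Pair of Opposite Angles

There need not be an angle $\theta$ for which $\theta$ and $\theta+\pi$ are both clear at a useful height. We connect a pair of opposite angles to clear angles by curves that run close to $K$.

The function $F(r)=1/(r\ln(1/r))$ is decreasing on $(0,1/3)$. Give each cluster $S\ne C$ with $h_S,d_S\le1/10$ the *weight*
$$\omega(S)=\min\Big\{1,\int_{h_S/10}^{h_S/10+d_S}F(r)\,dr\Big\}.$$
For $t\le1/10$, let $\mu(J,t)$ be the total weight of the clusters of diameter at most $t$ whose hulls meet $U(J,t)$.

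**Lemma 6** *The total weight is $O(\lambda)$.*

**Proof.** It is at most $k$. Singletons have weight zero, and every other cluster has diameter at least $1/(2\Delta)$. By Lemma 3, at most two of the latter have $h_S\le1/(8\Delta)$.

The integration intervals of the remaining clusters lie in $[1/(80\Delta),1/8]$. Let $r=2^{-j}$ with $j\ge4$. An interval meeting $[r,2r]$ has $h_S\le20r$. By Lemma 3, the intersections of these intervals with $[r,2r]$ have total length at most $42r$. They contribute at most $42rF(r)=O(1/j)$. Summing over $j\le\log(160\Delta)$ gives $O(\log\log4\Delta)$. ■

**Lemma 7** *Let $t\le10^{-4}$, let $\phi$ be $t$-clear, and let $J$ be the interval between $\theta$ and $\phi$. Suppose that $a(J)\le5t$, that $\mu(J,t)\le1/16$, and that $a(J')\ge b(J')$ for every subinterval $J'$ of $J$ with endpoint $\theta$. Then $\theta\sim_1\phi$.*

**Proof.** The case $\theta=\phi$ is trivial, and by reflection we may assume $\theta<\phi$. Use coordinates $(s,y)$ with origin $x(\theta)$ and axes $e'(\theta),e(\theta)$.

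For a point $z(\psi,h)\in U(J,\infty)$, put $\sigma=a([\theta,\psi])\le5t$. The last hypothesis gives $\psi-\theta\le2\sigma$. Integrating $x'=\rho e'$ yields
$$\sigma/2\le s\le\sigma+h,\qquad h/2-\sigma^2\le y\le h.\tag{3}$$

For $\gamma\in\Gamma$, let $G_\gamma$ be the part of the curve $y=s^\gamma$ in $U(J,t)$. On it we have $s\le6t$, $s^2\le y\le s$, and $h\le2y+8s^2\le10y$.

Suppose that the hull of a cluster $S$ counted by $\mu(J,t)$ meets $G_\gamma$ at $(s,y)$ and $G_{\gamma'}$ at $(s',y')$. All four coordinates lie in $[h_S/10,6t]$, and corresponding coordinates differ by at most $d_S$. Since $\gamma=\ln(1/y)/\ln(1/s)$ and $\omega(S)<1$,
$$|\ln\gamma-\ln\gamma'|\le\Big|\int_y^{y'}F\Big|+\Big|\int_s^{s'}F\Big|\le2\omega(S).$$
Thus $|\gamma-\gamma'|\le4\omega(S)$, and $\bar S$ meets at most $1+32n\omega(S)$ of the curves. Together, the counted hulls meet at most $3n$ of the $4n+1$ curves. Choose $G_\gamma$ meeting none, and put
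$$R=\{(s,y)\in U(J,\infty):s>0,\ y\le s^\gamma,\ y\le t/4\}.$$

By (3), heights in $R$ are at most $t/2+50t^2<t$. Consequently $s^\gamma\le(6t)^{3/2}<t/4$ on $R$. Outside $K$, the boundary of $R$ therefore lies in $G_\gamma$ and the clear segment at $\phi$. So $R$ splits no cluster of diameter at most $t$.

Apply Lemma 4 to the clusters whose hulls meet $U(J,t)$, obtaining a half-plane $H$. Omit $H$ if there are none. Then $V\cap R\cap H$ is a union of clusters of diameter less than $t$. The points of $\operatorname{cap}(J)$ lie in $H$ and have $s>0$ and $y<0$. Replacing $U(J,\infty)$ by $\Omega(J)$ in the definition of $R$ therefore adds exactly $\operatorname{cap}(J)$ to this union, and the resulting set is simple. ■

Every interval $J$ of positive length can be *trisected* into three consecutive pieces with equal positive values of $w$. To see this, grow the two end pieces while keeping their values equal. The value of the middle piece decreases continuously to zero, so at some moment all three agree. The common value is at most $w(J)/3$.

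**Definition 4** An angle $\theta\in J$ is *$m$-anchored in $J$* if the following holds for every $0<t\le w(J)/20$. There is a $t$-clear $\phi\in J$ such that $\theta\sim_m\phi$ and the interval between $\theta$ and $\phi$ is covered by three intervals with $w\le20t$.

**Lemma 8** *There is $m_0=O(\log\lambda)$ with the following property. If $0<|J|\le\pi$, then the middle piece of the trisection of $J$ contains an angle $\theta$ such that $\theta$ is $m_0$-anchored in $J$ and $\theta+\pi$ is $m_0$-anchored in $J+\pi$.*

**Proof.** We construct nested intervals $I_i$. Let $I_0=J$, and let $I_1$ be its middle piece. Put
$$t_i=w(I_i)/20,\qquad \mu_i=\mu(I_i,t_i)+\mu(I_i+\pi,t_i).$$
Note that $t_0\le\pi/40<1/10$. For $i\ge1$, let $I_{i+1}$ be the first or the last piece of the trisection of $I_i$, whichever gives the smaller $\mu_{i+1}$.

On the boundary of $K$, these two pieces are separated by an arc of length at least $20t_{i+1}$ in one direction and at least 1 in the other. The shadow of a cluster of diameter at most $t_{i+1}$ cannot meet both. The same holds for the opposite arcs. Hence $\mu_{i+1}\le\mu_i/2$, and also $t_{i+1}\le t_i/3$. By Lemma 6, some $\ell=O(\log\lambda)$ satisfies $\mu_\ell\le1/16$ and $t_\ell\le10^{-4}$, and we may take $\ell\ge1$.

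By Lemma 3, there are $\xi,\zeta\in I_\ell$ such that $\xi$ and $\zeta+\pi$ are $t_\ell$-clear. For $\psi$ between $\xi$ and $\zeta$, let $J_\psi$ be the interval between $\xi$ and $\psi$. Choose $\theta$ among these angles to maximize $a(J_\theta)-b(J_\theta)$.

Then $a\ge b$ on every interval from $\theta$ to an angle between $\theta$ and $\xi$. Likewise, $b\ge a$ on every interval from $\theta$ to an angle between $\theta$ and $\zeta$. Shifting by $\pi$ exchanges $a$ and $b$. The argument below for $\theta$ and $\xi$ therefore applies equally to $\theta+\pi$ and $\zeta+\pi$.

Let $t\le t_\ell$. If the arc between $\theta$ and $\xi$ has length at most $5t$, take $\phi=\xi$. Otherwise, Lemma 3 gives a $t$-clear $\phi$ between them within arc length $5t$ of $\theta$. In both cases Lemma 7 gives $\theta\sim_1\phi$, and the interval between $\theta$ and $\phi$ has $w\le5t$.

Let $\phi_\ell$ be the angle just obtained for $t=t_\ell$. For $i<\ell$, choose any $t_i$-clear $\phi_i\in I_i$. Both $\phi_i$ and $\phi_{i+1}$ are $t_{i+1}$-clear and lie in $I_i$, whose three pieces have $w=20t_{i+1}$. Lemma 5 gives $\phi_i\sim_{O(1)}\phi_{i+1}$, so (2) gives $\theta\sim_{O(\ell)}\phi_i$. The angle $\phi_i$ satisfies Definition 4 for every $t\in(t_{i+1},t_i]$. ■

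### 3.4 Decomposing the Cluster

**Proof of Proposition 1.** Apply Lemma 8 to $[0,3]$ to obtain $\theta_0$. The root of the tree is the interval $[\theta_0,\theta_0+\pi]$, with label $C$. Every other node $J$ has label
$$P(J)=\operatorname{cap}(J)\cup\operatorname{cap}(J+\pi).$$
Split the root, and recursively each node with a nonempty label, at the angle supplied by Lemma 8 for that node.

Since $\eta|I|\le w(I)\le|I|$ for every interval $I$, each piece of the trisection of $J$ has length at least $\eta|J|/3$. Lengths therefore decrease geometrically down the tree. Sufficiently short intervals have empty caps, because $C$ lies in the interior of $K$. So the tree is finite.

The label of the root differs from the symmetric difference of its children's labels by the points in a quadrilateral. At other inner nodes, the difference consists of the points in two triangles. These differences belong to $\mathcal E_2$.

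Fix a non-root node $J=[\theta,\theta']$. We first construct $Y$. Each endpoint is $m_0$-anchored in an ancestor of $J$, in $[0,3]$, or in $[\pi,3+\pi]$. Since
$$w([0,3])\ge1-(\pi-3)>\pi/4\ge w(J)/2,$$
Definition 4 applies to both endpoints with $t=w(J)/40$. It gives $t$-clear angles $\phi,\phi'\in[0,3+\pi]$.

The interval between $\phi$ and $\phi'$ is covered by $J$ and six further intervals, all with $w\le40t$. Lemma 5 and (2) give $\theta\sim_{2m_0+O(1)}\theta'$. The same argument applies after shifting by $\pi$. Let $Y$ be the symmetric difference of the two resulting sets.

Next, consider the four points $x(\theta),x(\theta'),x(\theta+\pi),x(\theta'+\pi)$. Let $Z$ consist of the points of $V$ in $\Omega(J)\cup\Omega(J+\pi)$ that are within distance 1 of all four. Then $Z\in\mathcal E_2$ and $P(J)\subseteq Z$.

Take $p\in Z$ and $q\in C\setminus P(J)$. If $q$ is in the convex hull of the four points, then $|p-q|\le1$ by convexity. Otherwise $q$ lies in one of the other two caps. Then $p$ and $q$ lie in adjacent wedges of the two normal lines, and so on the same closed side of one of these lines.

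That line contains two of the four points, at distance 1 from each other. Both $p$ and $q$ lie in the same half of the lens formed by the unit discs about these two points. This half-lens lies in a Reuleaux triangle of diameter 1. Thus $|p-q|\le1$ again. By the choice of $K$, this implies $|p-q|\le D$. ■

## 4 Exact Algorithm for Euclidean MSD

The algorithm never computes $K$ or the tree. It uses only the value $m$ of Proposition 1 and the fact that each label is the unique best solution of a subproblem with a short description.

**Lemma 9** *Let $C,D,P,Y,Z$ be as in Proposition 1, and let $\mathcal P$ be the family of clusters forming $Y\setminus P$. Let $P'\subseteq Y\cap Z$ have diameter at most $D$, and let $\mathcal P'\ne\mathcal P$ partition $Y\setminus P'$ into $|\mathcal P|$ nonempty sets. Then $\mathcal P$ is better than $\mathcal P'$.*

**Proof.** Suppose that $\mathcal P'$ is better. By the property of $Z$, the set $C'=(C\setminus P)\cup P'$ has diameter at most $D$. In $\mathcal O$, replace $C$ by $C'$ and $\mathcal P$ by $\mathcal P'$, omitting $C'$ if it is empty. The resulting partition $\mathcal O'$ has no greater cost or cardinality. If $\mathcal P'$ is cheaper than $\mathcal P$, this is a contradiction.

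Otherwise, the first member $S$ of $\mathcal P\triangle\mathcal P'$ belongs to $\mathcal P'$. It precedes every member of the nonempty family $\mathcal P\setminus\mathcal P'$. It therefore has diameter less than $D$ and also precedes $C$.

Moreover, $S\notin\mathcal O$, because the only clusters other than $C$ inside $Y$ are those of $\mathcal P$. Thus $S\in\mathcal O'\setminus\mathcal O$ precedes every member of $\mathcal O\setminus\mathcal O'$. So $\mathcal O'$ is better than $\mathcal O$, a contradiction. ■

For a family $\mathcal Q$ of subsets of $V$, put
$$\mathcal C(\mathcal Q)=\{A\triangle A'\triangle E:A,A'\in\mathcal Q,\ E\in\mathcal E_2\}.$$

**Algorithm 1**

**Input:** A set $V$ of $n$ points in the plane and an integer $k$

**Output:** An optimal partition of $V$ into at most $k$ sets

1. Set $\mathcal Q\leftarrow\{\emptyset\}$.
2. Repeat the following round $n^4$ times.
   - Set $\mathcal C\leftarrow\mathcal C(\mathcal Q)$.
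   - For all $Y,Z\in\mathcal E_m$, all distances $D$ in $V$, and all $0\le\kappa\le k$:
     - Run $\mathrm{Assemble}(Y\setminus P,\kappa,\mathcal C)$ for every $P\in\mathcal C$ with $P\subseteq Y\cap Z$ and diameter at most $D$.
     - If some call succeeds, add to $\mathcal Q$ the set $P$ whose call returns the best partition.
3. Return the best output of $\mathrm{Assemble}(V,\kappa,\mathcal C(\mathcal Q))$ over $1\le\kappa\le k$.

**Proof of Theorem 1.** Each round adds at most one set for each of the $n^{O(m)}$ tuples $(Y,Z,D,\kappa)$. Hence $|\mathcal Q|$ and $|\mathcal C|$ remain $n^{O(m)}$. By Lemma 2, the running time is $n^{O(m)}=n^{O(\log\lambda)}$.

Fix a tree from Proposition 1 for each nonsingleton cluster, and call its non-root labels *targets*. Open half-planes cut at most $j^2$ different subsets from $j\ge2$ points. There are therefore at most $\sum_C|C|^4\le n^4$ distinct targets.

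Every singleton belongs to $\mathcal C(\mathcal Q)$. Any other cluster belongs to $\mathcal C(\mathcal Q)$ once its targets are in $\mathcal Q$.

Suppose that some target is missing at the start of a round. Among the clusters with a missing target, choose $C$ of least diameter $D$. Choose a deepest non-root node of its tree whose label $P$ is missing. This node is not a leaf, and its children's labels are in $\mathcal Q$. Hence $P\in\mathcal C$. All clusters of diameter less than $D$ are in $\mathcal C$ as well.

Take $Y,Z$ from Proposition 1, and let $\kappa$ be the number of clusters in $Y\setminus P$. By Lemma 2, the call for $P$ returns these clusters. By Lemma 9, this partition is better than the output of every other call for the tuple $(Y,Z,D,\kappa)$. Thus the round adds $P$.

After $n^4$ rounds, all targets are present, and so all clusters belong to $\mathcal C(\mathcal Q)$. By Lemma 2, Step 3 returns $\mathcal O$. ■

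## 5 Approximation Schemes for Euclidean MSD

**Proof of Theorem 2.** Assume $k<n$, and guess the largest diameter $R$ in an optimal solution. Then $R\le\mathrm{OPT}\le nR$.

Join points at distance at most $3nR$. Translate the connected components so that they remain more than $3nR$ apart and their union has diameter $O(n^3R)$. This preserves the partitions of cost at most $3nR$, together with their costs.

Round the points to a grid of side $\epsilon R/(4n)$. The cost of each partition changes by at most $\epsilon R/2$, and coincident points can be identified without loss. An optimal partition of the rounded points therefore has original cost at most $\mathrm{OPT}+\epsilon R$. The rounded instance has $\Delta=O(n^4/\epsilon)$.

In the plane, the scheme of [3] runs in time $n^{O(1)}2^{(1/\epsilon)^c}$ for a constant $c\ge1$. If $(1/\epsilon)^c\le\log n$, use that scheme, which then takes polynomial time. Otherwise the rounded instance has $\lambda=O(\log(1/\epsilon))$, and Theorem 1 solves it in time $n^{O(\log\log(1/\epsilon))}$. ■

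**Proof of Corollary 1.** Put $\delta=2^{-b}/n$, and apply Theorem 1 with $g(x)=\delta\lceil x/\delta\rceil$. This function is nondecreasing and subadditive, and it overestimates the cost of any partition by at most $2^{-b}$. Its values on the input distances can be computed by integer square roots, and diameters can be compared through their squares. The simple sets can be listed with polynomial bit complexity. Finally, $\Delta=2^{O(L)}$. ■

## 6 Concluding Remarks

We have reduced the exponent for exact MSD in the plane from $O(k)$ to $O(\log k)$, and have bounded it by $O(\log\log\log\Delta)$ independently of $k$. This is evidence against the NP-hardness suspected in [6]. By Corollary 1, an NP-hardness reduction with integer coordinates and a cost gap of at least $2^{-\mathrm{poly}(N)}$ would put NP in deterministic time $N^{O(\log\log N)}$.

We have not obtained a polynomial time algorithm. The only source of a nonconstant exponent is the number of trisections in Lemma 8, so proving that lemma with $m_0=O(1)$ would give one. It also remains open whether the planar problem can be solved in time $f(k)\,n^{O(1)}$.
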